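\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\WQ}{\mathscr{W}_Q}
\newcommand{\BQ}{\mathscr{B}_Q}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\co}{\operatorname{co}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\normalsize\textbf{ON LOWERING THE LOCAL $\Lt$-GAIN OF A NONLINEAR FEEDBACK LOOP BY EVENT TRIGGERING}}
\author{Claude}
\date{Autonomous unpublished manuscript}
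\maketitle

\begin{abstract}
Event-triggered implementations of a given state feedback are usually designed to retain an $\Lt$-gain bound of the continuous-time loop. This paper shows that the choice of update instants alone can lower that bound, even when it is tight. We consider $\mathbf{C}^2$ systems with a strictly invariant compact set, a $\mathbf{C}^2$ storage function and a feedthrough gain below the bound. If every nonzero bounded worst-case trajectory of the loop and of its linearization visits a state where a stale control value is better than a fresh one, then a rule with only two inter-event times gives a strictly smaller gain with zero bias. The disturbance is bounded in amplitude, but not by the state. For a stable linearization whose $\mathcal{H}_\infty$ norm exceeds its feedthrough gain, we also find, to first order in $\Delta$, the least small-signal gain over all rules with inter-event times in $[\tau,\Delta]$. Such loops obey a dichotomy when they have one input and satisfy explicit nondegeneracy conditions. If the frequency response peaks at a nonzero frequency, some rule with a dwell time beats the $\mathcal{H}_\infty$ norm. If it peaks at zero, no rule with a dwell time even preserves it.
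\end{abstract}

\section{Introduction}

In event-triggered control the actuator is updated at instants selected from measurements of the plant. The prevailing design method is emulation: a feedback law is chosen as if it were applied continuously, and a triggering rule is then built to limit the damage done by sampling. Reference \cite{tabuada} carried this out for asymptotic stability.

For $\Lt$ performance, \cite{wl09} gave a self-triggered implementation of linear $\mathcal{H}_\infty$ controllers under disturbances bounded by the state, and \cite{wl10} obtained finite-gain stability without that bound. Our starting point is the main theorem of Ghodrat and Marquez \cite[Theorem~3.1]{gm}. It states that a local gain bound $\Gamma$ of a nonlinear continuous-time loop can be kept, with zero bias, under event triggering. It requires a Lyapunov function that decreases in spite of the disturbance, which is arranged by imposing $|w|\leqslant\gamma_3(|x|)$.

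Disturbances that are not bounded by the state can force common triggering rules to generate arbitrarily close events \cite{bh}. References \cite{dolk,abdelrahim,sf} prevent this by enforcing a waiting time, and certify a gain through conditions that leave room for the sampling error. Reference \cite{gm2} extends \cite{gm} to such disturbances with a positive minimum inter-event time, at a level strictly larger than the continuous-time one (see Remark~4 there). Fast periodic sampling likewise preserves dissipation inequalities approximately \cite{lnt}. In all these works the sampling error is a perturbation to be dominated, so the gain of the continuous-time loop is the best that the analysis can deliver.

We use the sign of the sampling error instead. Our first contribution, Theorem~\ref{thm:main}, is a rule that achieves a gain \emph{strictly smaller} than $\Gamma$, with zero bias and a uniform dwell time, for every disturbance up to a given amplitude. The bound $\Gamma$ may be the true gain of the continuous-time loop, and periodic sampling may make that gain worse. We assume $\mathbf{C}^2$ data, a strictly invariant compact set, a strict bound on the feedthrough, and a condition on the trajectories along which the dissipation inequality is an equality. Neither a state bound on the disturbance nor input-to-state stability with respect to measurement errors is assumed.

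Our second contribution concerns the limits of this effect for small signals. Here the linearization is stable and $\Gamma$ is its $\mathcal{H}_\infty$ norm, assumed larger than the feedthrough gain. Theorem~\ref{thm:first} shows that the least squared gain over all rules with inter-event times in $[\tau,\Delta]$ is $\Gamma^2+\Delta\Lambda(\tau/\Delta)+o(\Delta)$, with an explicit function $\Lambda$. Theorem~\ref{thm:dc} shows that, under controllability and rank conditions, a peak at zero frequency prevents every rule with a dwell time from keeping $\Gamma$. For nondegenerate single-input loops these results decide exactly when the small-signal gain can be preserved with a dwell time: the peak frequency must be nonzero, and then the gain can also be lowered (Corollary~\ref{cor:dich}).

The question differs from that of \cite{mirkin,mm,ah}, where the controller of a linear plant is redesigned and the benchmark is optimal periodic control. Here the feedback law and the zero-order hold are fixed, and the benchmark is the same law applied continuously. Several ingredients have precedents. Treating the hold as a sawtooth delay is the input delay approach \cite{fsr}. That delay can be beneficial is classical \cite{abdallah}, and switching on the sign of a power flow is the principle of semi-active damping \cite{karnopp}. Our rule is self-triggered in the sense of \cite{wl09}, and our main hypothesis is in the spirit of LaSalle's invariance principle. A disturbance built event by event against an arbitrary scheduler appears, in discrete time, in \cite{ah}.

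Section~\ref{sec:prelim} states the problem. Section~\ref{sec:main} presents the triggering rule and the main theorem, and Section~\ref{sec:best} studies the best achievable gain. Section~\ref{sec:ex} contains examples. All but the shortest proofs are collected in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm, $\|y\|_T^2=\int_0^T|y|^2dt$, $g^\pm=\max\{\pm g,0\}$, and $\co$ for the convex hull. For $Q>0$, let $\BQ=\{w\in\R^q:|w|\leqslant Q\}$ and let $\WQ$ be the set of measurable signals with values in $\BQ$. The letter $C$ and the symbol $O(\cdot)$ involve constants that do not depend on the signals, the horizon $T$ or the inter-event times. A function $g$ is of \emph{quadratic type} on a set containing the origin if $g(0)=0$ and
\[
|g(y)-g(y')|\leqslant C(|y|+|y'|)\,|y-y'|
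\]
on that set. A sum of products of two $\mathbf{C}^1$ functions vanishing at the origin is of quadratic type on bounded sets. It also equals a quadratic form, called its \emph{quadratic part}, plus $o(|y|^2)$.

The plant and its sampled feedback are
\begin{equation}\label{sys}
\dot x=f(x,u,w),\qquad z=h(x,u,w),\qquad u(t)=k(x(t_i))\ \text{ for } t\in[t_i,t_{i+1}),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $w\in\R^q$ and $x(0)=x_0$. Throughout, $f$, $h$ and $k$ are $\mathbf{C}^2$ and vanish at the origin. On $[t_i,t_{i+1})$ we put $\hat t=t_i$, $\hat x=x(t_i)$ and $e=\hat x-x$. The continuous-time loop has vector field $f_c(x,w)=f(x,k(x),w)$. With all derivatives taken at the origin, let
\begin{gather*}
A=f_x,\quad B=f_u,\quad E=f_w,\quad K=k_x,\quad D_u=h_u,\quad D=h_w,\\
A_c=A+BK,\qquad C_c=h_x+D_uK.
\end{gather*}

\begin{deff}
A \emph{rule} assigns to each admissible pair $(x_0,w)$ a finite or infinite sequence of events $0=t_0<t_1<\cdots$. After a last event the control is held forever. Rules are causal: from the same $x_0$, disturbances that agree almost everywhere on $[0,T]$ produce the same events in $[0,T]$. A rule has \emph{dwell time} $\tau>0$ if $t_{i+1}-t_i\geqslant\tau$ for all $i$ and all admissible $(x_0,w)$.
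\end{deff}

As in \cite[Definition~2.5]{gm}, the local $\Lt$-gain is at most $\gamma$ if solutions exist for all time and
\begin{equation}\label{gain}
\|z\|_T^2\leqslant\gamma^2\|w\|_T^2+\mu(x_0)+\eta
\end{equation}
for all $T\geqslant0$, all $w\in\WQ$ and all $x_0$ in a given neighbourhood of the origin. Here $\mu\geqslant0$ is continuous with $\mu(0)=0$, and $\eta\geqslant0$ is the bias. By causality it makes no difference whether $w$ is also required to be square integrable.

\begin{deff}\label{def:small}
A rule \emph{attains the small-signal gain} $\gamma$ if, for some $\varepsilon,Q,M>0$, this property holds for $|x_0|\leqslant\varepsilon$ with $\mu(x_0)=M|x_0|^2$ and $\eta=0$.
\end{deff}

\subsection{Problem Setup}

For a level $\Gamma>0$ and a $\mathbf{C}^2$ function $W:\R^n\to\R_{\geq0}$ with $W(0)=0$, define
\begin{align}
H(x,u,w)&=\nabla W(x)\cdot f(x,u,w)+|h(x,u,w)|^2-\Gamma^2|w|^2,\nonumber\\
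S(x,w)&=-H(x,k(x),w),\label{defs}\\
\sigma(x,w,w')&=-H_u(x,k(x),w)\,k_x(x)\,f_c(x,w').\nonumber
\end{align}
Both $S$ and $\sigma$ are sums of products of the kind described above. Along solutions of \eqref{sys},
\begin{equation}\label{balance}
W(x(T))-W(x_0)+\|z\|_T^2-\Gamma^2\|w\|_T^2=\int_0^TH(x,u,w)\,dt .
\end{equation}
Thus $S$ is the slack in the dissipation inequality of the continuous-time loop, and $S\geqslant0$ certifies the gain $\Gamma$ for that loop. Using a control value of age $t-\hat t$ changes $H$ by roughly $(t-\hat t)\sigma$. Our problem is to find a rule with a dwell time for which \eqref{gain} holds with $\gamma<\Gamma$ and $\eta=0$, and to identify when no such rule exists.

\section{$\Lt$-gain Reduction in Event Triggered Nonlinear Systems}\label{sec:main}

Fix $Q>0$. The design rests on three assumptions.

\begin{assumption}\label{as:inv}
There is a $\mathbf{C}^1$ function $V$ such that $\X=\{x:V(x)\leqslant1\}$ is compact, $V(0)<1$, and $\nabla V(x)\cdot f_c(x,w)<0$ whenever $V(x)=1$ and $w\in\BQ$.
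\end{assumption}

\begin{assumption}\label{as:dis}
The slack satisfies $S\geqslant0$ on $\X\times\BQ$. Moreover, $|h(0,0,w)|\leqslant\Gamma_1|w|$ on $\BQ$ for some $\Gamma_1<\Gamma$.
\end{assumption}

If the continuous-time loop has an ISS Lyapunov function with respect to $w$, then Assumption~\ref{as:inv} holds for every $Q$ with $\X$ arbitrarily large. The inequality $S\geqslant0$ is Assumption~3.1 of \cite{gm}. The feedthrough bound is necessary for our goal, as one sees by taking $x_0=0$, $w$ constant and $T\to0$ in \eqref{gain}. Since $S$ is of quadratic type, this bound yields $a>0$ with
\begin{equation}\label{coerw}
S(x,w)\geqslant a|w|^2-C|x|^2\qquad\text{on }\X\times\BQ .
\end{equation}
It also gives $R=\Gamma^2I-D^\top D>0$. Completing the square, we can write the quadratic part of $S$ as
\begin{equation}\label{S0}
S_0(x,w)=(w-Lx)^\top R\,(w-Lx)+\ell(x),
\end{equation}
where $\ell$ is a nonnegative quadratic form. Let $\sigma_0$ be the quadratic part of $\sigma$, and set
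\[
A_*=A_c+EL,\qquad s_0(x)=\sigma_0(x,Lx,Lx).
\]

Let $Z(x)=\{w\in\BQ:S(x,w)=0\}$ be the set of disturbances that leave no slack. A \emph{worst-case trajectory} is a locally absolutely continuous $x:\R\to\X$ with $\dot x\in\co\{f_c(x,w):w\in Z(x)\}$ almost everywhere. A state $x$ is \emph{favourable} if $\sigma(x,w,w')<0$ for all $w,w'\in Z(x)$.

\begin{assumption}\label{as:fav}
(a) Every worst-case trajectory that is not identically zero visits a favourable state.
(b) Every nonzero solution of $\dot x=A_*x$ that is bounded on $\R$ and satisfies $\ell(x)\equiv0$ visits the set $\{s_0<0\}$.
\end{assumption}

One visit suffices, so delay may well be harmful on average along these trajectories. To detect favourable states without knowing the disturbance, define for $\lambda>0$ and $x\in\X$
\begin{equation}\label{slam}
s_\lambda(x)=\max_{w,w'\in\BQ}\big[\sigma(x,w,w')-\lambda S(x,w)-\lambda S(x,w')\big].
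\end{equation}
This function is continuous in $x$ and nonincreasing in $\lambda$. The symbol $s_0$ always denotes the quadratic form above.

\begin{lem}\label{lem:s}
Let Assumptions~\ref{as:inv} and \ref{as:dis} hold and let $\theta>0$. There are $\lambda_1,\varepsilon>0$ such that, for each $\lambda\geqslant\lambda_1$, the function $s_\lambda$ is of quadratic type on $\X$ and $s_\lambda(x)\leqslant s_0(x)+\theta|x|^2$ for $|x|\leqslant\varepsilon$.
\end{lem}

Let $\Ns$ be the subspace of all $\xi$ for which $e^{A_*t}\xi$ is bounded on $\R$. For $\xi\in\Ns$ and continuous $\psi$, the function $\psi(e^{A_*t}\xi)$ is almost periodic. It therefore has a mean
\[
\langle\psi\rangle(\xi)=\lim_{T\to\infty}\frac1T\int_0^T\psi(e^{A_*t}\xi)\,dt,
\]
which is positive if the function is nonnegative and not identically zero \cite{besicovitch}. The next two lemmas turn information about bounded trajectories into estimates along arbitrary curves. A \emph{curve} is an absolutely continuous function with square integrable derivative.

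\begin{lem}\label{lem:avg}
Let $A_*$ be any real square matrix. Let $\psi$ be locally Lipschitz and positively homogeneous of degree two, with $\langle\psi\rangle<0$ on $\Ns\setminus\{0\}$. Then there are $\delta,M>0$ such that, for all $T$ and all curves $x:[0,T]\to\R^n$,
\[
\int_0^T\psi(x)\,dt\leqslant-\delta\|x\|_T^2+M\big(\|\dot x-A_*x\|_T^2+|x(0)|^2+|x(T)|^2\big).
\]
\end{lem}

\begin{lem}\label{lem:coer}
Under Assumptions~\ref{as:inv}--\ref{as:fav} there are $\lambda,M>0$ such that $s_\lambda$ is of quadratic type on $\X$ and $\|x\|_T^2+\|w\|_T^2\leqslant M\En_\lambda$ for all $T$, all curves $x:[0,T]\to\X$ and all $w\in\WQ$, where
\[
\En_\lambda=\int_0^T\big[S(x,w)+s_\lambda^-(x)+|\dot x-f_c(x,w)|^2\big]dt+|x(0)|^2+|x(T)|^2 .
\]
\end{lem}

\textit{Triggering Condition:} Given a function $g$ and numbers $0<\tau\leqslant\Delta$, let
\begin{equation}\label{rule}
t_{i+1}=\begin{cases}t_i+\Delta,&\text{if } g(x(t_i))<0,\\ t_i+\tau,&\text{otherwise.}\end{cases}
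\end{equation}
This rule has dwell time $\tau$ and uses only the last sample. The following lemma isolates the first-order effect of sampling. It needs none of the three assumptions.

\begin{lem}\label{lem:samp}
Let $g$ be of quadratic type on a compact set containing the origin, and let $\Delta$ be sufficiently small. Consider a solution of \eqref{sys} that stays in this set, with $w\in\WQ$ and all inter-event times in $[\tau,\Delta]$. Put $N^2=|x_0|^2+\|x\|_T^2+\|w\|_T^2$. Then
\begin{gather}
\|e\|_T+\|\dot x-f_c(x,w)\|_T=O(\Delta N),\label{sa}\\
\int_0^TH(x,u,w)\,dt=-\int_0^TS(x,w)\,dt+\int_0^T\!\!\int_{\hat t}^{t}\sigma(\hat x,w(t),w(t'))\,dt'dt+O(\Delta^2N^2),\label{sb}\\
\int_0^T(t-\hat t)\,g(\hat x)\,dt\geqslant\frac12\int_0^T\big[\tau g^+(x)-\Delta g^-(x)\big]dt+O(\Delta^2N^2).\label{sc}
\end{gather}
Under the rule \eqref{rule}, relation \eqref{sc} holds with equality.
\end{lem}

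\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:inv}--\ref{as:fav} hold and let $\lambda$ be as in Lemma~\ref{lem:coer}. There are $c,\Delta_0>0$ and $\rho_0\in(0,1]$ with the following property. If $0<\Delta\leqslant\Delta_0$ and $0<\tau\leqslant\rho_0\Delta$, then under the rule \eqref{rule} with $g=s_\lambda$, every solution with $x_0\in\X$ and $w\in\WQ$ remains in $\X$ and satisfies
\begin{equation}\label{main}
\|z\|_T^2+c\Delta\|x\|_T^2\leqslant(\Gamma^2-c\Delta)\|w\|_T^2+W(x_0)+\Delta|x_0|^2\qquad\text{for all }T\geqslant0 .
\end{equation}
In particular, the local $\Lt$-gain is at most $\sqrt{\Gamma^2-c\Delta}<\Gamma$, with zero bias and dwell time $\tau$.
\end{thm}

\begin{rmk}
At zero measurement error, Assumption~3.2 of \cite{gm} reads $\nabla V\cdot f_c(x,w)\leqslant-\bar\sigma(|x|)$, with $V$ positive definite and radially unbounded and $\bar\sigma\in\mathcal{K}_\infty$. Suppose this holds for all $w\in\BQ$. Then Assumption~\ref{as:inv} holds. The inequality passes to convex combinations, so zero is the only worst-case trajectory. The origin is an equilibrium for every constant $w$, so $E=0$ and $A_*=A_c$. Hence Assumption~\ref{as:fav} is automatic in that setting when $A_c$ is Hurwitz. Theorem~\ref{thm:main} also covers disturbances that move the state away from the origin, which a Lipschitz bound $|w|\leqslant\gamma_3(|x|)$ excludes. On the other hand, \cite{gm} allows merely Lipschitz data, which we do not treat. Our constants come from compactness arguments, and $\tau$ and $\Delta$ may be small.
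\end{rmk}

\begin{cor}\label{cor:stab}
In Theorem~\ref{thm:main}, $\Delta_0$ can be chosen so that for $w=0$ there are $M',\beta>0$, depending on $\tau$ and $\Delta$, with $|x(t)|\leqslant M'e^{-\beta t}|x_0|$ for all $x_0\in\X$.
\end{cor}

\begin{proof}
Let $Y_i=\int_{t_i}^\infty|x|^2dt$. The rule restarts at each event and $W=O(|x|^2)$, so \eqref{main} gives $Y_i\leqslant M_\Delta|x(t_i)|^2$. For small $\Delta_0$, Gronwall's inequality gives $|e|\leqslant|x(t_i)|/2$ on $[t_i,t_{i+1})$. Hence $Y_i-Y_{i+1}\geqslant\tau|x(t_i)|^2/4\geqslant\tau Y_i/(4M_\Delta)$. So $Y_i$ decays geometrically, and the claim follows from $|x(t_i)|^2\leqslant4Y_i/\tau$ and $t_i\leqslant i\Delta$.
\end{proof}

\section{The Best Achievable Small-Signal Gain}\label{sec:best}

We now ask how much can be gained, and when nothing can. Define
\[
G(\ii\omega)=C_c(\ii\omega I-A_c)^{-1}E+D,\qquad G_u(\ii\omega)=C_c(\ii\omega I-A_c)^{-1}B+D_u .
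\]
In this section the following hypothesis replaces Assumptions~\ref{as:inv}--\ref{as:fav}.

\begin{assumption}\label{as:lin}
The matrix $A_c$ is Hurwitz and $\Gamma=\sup_\omega\|G(\ii\omega)\|>\|D\|$.
\end{assumption}

Thus $\Gamma$ is the exact gain of the linearized continuous-time loop. The next lemma collects essentially classical facts, with $R=\Gamma^2I-D^\top D$ as before.

\begin{lem}\label{lem:ric}
Under Assumption~\ref{as:lin} there are matrices $P=P^\top\geqslant0$ and $L$ such that, for all $x$ and $w$,
\begin{equation}\label{ric}
\Gamma^2|w|^2-|C_cx+Dw|^2-2x^\top P(A_cx+Ew)=(w-Lx)^\top R\,(w-Lx).
\end{equation}
For real $\omega$, the eigenvectors of $A_*=A_c+EL$ with eigenvalue $\ii\omega$ are exactly the vectors $\xi=(\ii\omega I-A_c)^{-1}Ew_*$ with $w_*\neq0$ and $|G(\ii\omega)w_*|=\Gamma|w_*|$. They satisfy
\begin{equation}\label{costate}
L\xi=w_*,\qquad B^\top P\xi+D_u^\top G(\ii\omega)w_*=G_u(\ii\omega)^*G(\ii\omega)w_* .
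\end{equation}
Moreover, $\Ns\neq\{0\}$ and $\langle|L\cdot|^2\rangle>0$ on $\Ns\setminus\{0\}$.
\end{lem}

From now on we take $W=x^\top Px$ in \eqref{defs}. Then \eqref{S0} holds with $\ell=0$, and
\begin{equation}\label{s0}
s_0(x)=-2\big(B^\top Px+D_u^\top(C_c+DL)x\big)^\top KA_*x .
\end{equation}
We do not require $S\geqslant0$ for the nonlinear plant.

\subsection{Bounded Inter-Event Times Scenario}

Let $\gamma_*(\tau,\Delta)$ be the infimum of the small-signal gains attained by rules that generate infinitely many events with all inter-event times in $[\tau,\Delta]$. For $\rho\in[0,1]$ let
\begin{equation}\label{Lam}
\Lambda(\rho)=\max_{\xi\in\Ns,\ |\xi|=1}\ \frac{\langle\rho s_0^+-s_0^-\rangle(\xi)}{2\langle|L\cdot|^2\rangle(\xi)} .
\end{equation}

\begin{thm}\label{thm:first}
Under Assumption~\ref{as:lin},
\[
\gamma_*(\tau,\Delta)^2=\Gamma^2+\Delta\,\Lambda(\tau/\Delta)+o(\Delta)\qquad\text{as }\Delta\to0,
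\]
uniformly in $0<\tau\leqslant\Delta$. The rule \eqref{rule} with $g=s_0$ attains this value up to $o(\Delta)$. The lower bound holds with error $O(\Delta^2)$, even if arbitrary $\mu$ and $\eta$ are allowed in \eqref{gain}.
\end{thm}

\begin{rmk}
The function $\Lambda$ is nondecreasing, and $\Lambda(0)<0$ exactly when Assumption~\ref{as:fav}(b) holds for $W=x^\top Px$. That condition is therefore necessary and sufficient for a reduction of the small-signal gain of order $\Delta$. Periodic sampling corresponds to $\rho=1$.
\end{rmk}

We say that $G$ has a \emph{simple peak} at $\omega\geqslant0$ if $\omega$ is the only nonnegative frequency with $\|G(\ii\omega)\|=\Gamma$ and the singular value $\Gamma$ is simple there. With $w_*$ a corresponding unit right singular vector, put
\[
\kappa=\big(G(\ii\omega)w_*\big)^*G_u(\ii\omega)K(\ii\omega I-A_c)^{-1}Ew_* .
\]

\begin{cor}\label{cor:formula}
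Let Assumption~\ref{as:lin} hold, let $m=1$, and let $G$ have a simple peak at $\omega$. Let $\varphi=|\arg(-\ii\kappa)|\in[0,\pi]$, with any value allowed if $\kappa=0$. Then
\begin{equation}\label{formula}
\gamma_*(\tau,\Delta)^2=\Gamma^2+\omega|\kappa|\Big[\tau\cos\varphi-(\Delta-\tau)\frac{\sin\varphi-\varphi\cos\varphi}{\pi}\Big]+o(\Delta).
\end{equation}
\end{cor}

\begin{proof}
If $\omega=0$, then $A_*$ and $s_0$ vanish on $\Ns$, so $\Lambda=0$. Let $\omega>0$. By Lemma~\ref{lem:ric}, the nonzero bounded solutions of $\dot x=A_*x$ are positive multiples of time shifts of $\Re(\xi e^{\ii\omega t})$. Along this solution $|Lx|^2$ has mean $1/2$. By \eqref{costate} and \eqref{s0}, $s_0=\omega|\kappa|(\cos\varphi-\cos(2\omega t+\chi))$ for some $\chi$. Hence $\langle s_0\rangle=\omega|\kappa|\cos\varphi$ and $\langle s_0^-\rangle=\omega|\kappa|(\sin\varphi-\varphi\cos\varphi)/\pi$. Now use $\rho s_0^+-s_0^-=\rho s_0-(1-\rho)s_0^-$ in \eqref{Lam}.
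\end{proof}

\subsection{Unbounded Inter-Event Times Scenario}

At a simple zero-frequency peak the first-order term vanishes, so Theorem~\ref{thm:first} does not tell whether $\Gamma$ can be kept. The next result covers all rules with a dwell time, including those that wait arbitrarily long, have memory, or observe the past disturbance.

\begin{thm}\label{thm:dc}
Let Assumption~\ref{as:lin} hold, and let $|G(0)w_*|=\Gamma$ for a real unit vector $w_*$. Suppose that $(A,E)$ is controllable, that $KA_c^{-1}E$ has rank $m$, and that $p_*=G_u(0)^\top G(0)w_*\neq0$. Then no rule with a dwell time attains the small-signal gain $\Gamma$. If $f$, $h$ and $k$ are linear, no such rule satisfies \eqref{gain} with $\gamma=\Gamma$, whatever $\mu$, $\eta$, $Q$ and the neighbourhood of initial states.
\end{thm}

\begin{cor}\label{cor:dich}
Let Assumption~\ref{as:lin} hold with $m=1$. Suppose that $(A,E)$ is controllable, that $G$ has a simple peak at $\omega$, and that $\Re\kappa\neq0$. Then the following are equivalent:
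\begin{enumerate}
\item[(i)] some rule with a dwell time attains the small-signal gain $\Gamma$;
\item[(ii)] some rule with a dwell time attains a small-signal gain less than $\Gamma$;
\item[(iii)] $\omega>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\Re\kappa\neq0$, we have $0<\varphi<\pi$ and so $\sin\varphi>\varphi\cos\varphi$. If $\omega>0$, then \eqref{formula} gives (ii) on taking first $\tau/\Delta$ and then $\Delta$ small. Clearly (ii) implies (i). If $\omega=0$, then $\kappa=-p_*KA_c^{-1}Ew_*\neq0$, so Theorem~\ref{thm:dc} excludes (i).
\end{proof}

The number $2\Re\kappa$ is the derivative of $|G(\ii\omega)w_*|^2$ at $\epsilon=0$ when $K$ is replaced by $(1+\epsilon)K$. So the last hypothesis only says that the peak is not stationary under rescaling of the feedback. The improvement is relative to the given law $k$, and is not a claim about beating an optimal controller.

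\section{Illustrative Examples}\label{sec:ex}

\begin{exmp}
Consider the plant of \cite[Example~5.2]{gm},
\[
\dot x_1=x_2,\qquad\dot x_2=-F(x_1)+u+w,\qquad z=x_2,\qquad k(x)=-x_2,
\]
with $r^2\leqslant rF(r)\leqslant2r^2$, and take $F$ of class $\mathbf{C}^2$. The level certified there, for disturbances bounded by the state, is $4.4861$. The Lyapunov function used there, $V=\frac12x_1^2+x_1x_2+x_2^2+2\int_0^{x_1}F$, satisfies $\nabla V\cdot f_c\leqslant-|x|^2+\sqrt5\,Q|x|$. After rescaling $V$, Assumption~\ref{as:inv} holds for any $Q$ with $\X$ arbitrarily large.

Take $\Gamma=1$ and $W=x_2^2+2\int_0^{x_1}F$. Then $S=(w-x_2)^2$. The nonzero worst-case trajectories are periodic orbits of $\ddot x_1=-F(x_1)$. Since $z=w$ on them, the continuous-time loop has gain exactly $1$. On these orbits $\sigma=-2x_2F(x_1)$, which is negative when $x_1x_2>0$. The same holds for the linearization, so Assumption~\ref{as:fav} is satisfied. For every $Q$ and every bounded set of initial states, Theorem~\ref{thm:main} therefore gives a gain less than $1$. For small signals, $\omega^2=F'(0)$ and $\kappa=-1$, so
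\[
\gamma_*^2=1-\omega(\Delta-\tau)/\pi+o(\Delta).
\]
\end{exmp}

\begin{exmp}
Let $\dot x_1=x_2$, $\dot x_2=u+w$, $z=x_2$ and $k(x)=-x_1-x_2$. Here $\Gamma=1$, $\omega=1$, $P=I$, $\kappa=-1+\ii$ and $\varphi=\pi/4$. Hence
\[
\gamma_*^2=1+\tau-\Big(\frac1\pi-\frac14\Big)(\Delta-\tau)+o(\Delta).
\]
Every sufficiently fast periodic sampler raises the gain. The rule \eqref{rule} with $s_0=2x_2(x_2-x_1)$ lowers it for small $\Delta$ and any fixed ratio $\tau/\Delta<(4-\pi)/(4+3\pi)$. For any larger fixed ratio and small $\Delta$, no rule does.
\end{exmp}

\begin{exmp}
Let $\dot x=u+w$, $z=x$ and $k(x)=-x$. This loop is ISS with respect to both $w$ and measurement errors. Assumptions~\ref{as:inv} and \ref{as:dis} hold with $\Gamma=1$ and $W=x^2$. Theorem~\ref{thm:dc} applies with $w_*=p_*=1$, so no rule with a dwell time keeps the gain $1$, with any bias. Thus Assumption~\ref{as:fav} cannot be deleted from Theorem~\ref{thm:main}, even if one only asks to preserve $\Gamma$.
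\end{exmp}

\section{Conclusion}

Under Assumptions~\ref{as:inv}--\ref{as:fav}, holding the control longer where a stale value dissipates more lowers the local $\Lt$-gain bound of a smooth nonlinear loop, with zero bias and a dwell time. For small signals, under Assumption~\ref{as:lin}, two inter-event times are optimal to first order. For nondegenerate single-input loops, the peak frequency decides whether the gain can be lowered or cannot even be kept. We have not determined the least loss at a zero-frequency peak, nor settled all degenerate and multi-input cases when inter-event times are unbounded.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:s}]
Let $\Psi_\lambda(x,w,w')$ be the bracket in \eqref{slam}. By \eqref{coerw}, with $C$ independent of $\lambda$,
\[
\Psi_\lambda(x,w,w')\leqslant(C-\lambda a)(|w|^2+|w'|^2)+C(1+\lambda)|x|^2,\qquad\Psi_\lambda(x,0,0)\geqslant-C(1+\lambda)|x|^2 .
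\]
For each fixed large $\lambda$, a maximizer at $x$ therefore satisfies $|w|+|w'|=O(|x|)$. It follows that $s_\lambda(0)=0$ and
\[
s_\lambda(x)-s_\lambda(x')\leqslant\Psi_\lambda(x,w,w')-\Psi_\lambda(x',w,w')=O\big((|x|+|x'|)|x-x'|\big).
\]
By symmetry, $s_\lambda$ is of quadratic type.

Suppose the second claim fails. Since $s_\lambda$ is monotone in $\lambda$, there are $x_j\to0$ and $w_j,w_j'\in\BQ$ with
\begin{equation}\label{contra}
\Psi_j(x_j,w_j,w_j')>s_0(x_j)+\theta|x_j|^2 .
\end{equation}
Let $r_j^2=|x_j|^2+|w_j|^2+|w_j'|^2$, which is positive by \eqref{contra}. Then $S(x_j,w_j)+S(x_j,w_j')\leqslant Cr_j^2/j$, and \eqref{coerw} gives $r_j=O(|x_j|)$ for large $j$. Hence $S_0(x_j,w_j)$ and $S_0(x_j,w_j')$ are $o(|x_j|^2)$. By \eqref{S0}, both $w_j$ and $w_j'$ equal $Lx_j+o(|x_j|)$. Thus $\Psi_j\leqslant\sigma(x_j,w_j,w_j')=s_0(x_j)+o(|x_j|^2)$, contradicting \eqref{contra}.
\end{proof}

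\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The averages $\psi_{T_0}(\xi)=T_0^{-1}\int_0^{T_0}\psi(e^{A_*t}\xi)\,dt$ have a common Lipschitz constant on the unit sphere of $\Ns$, because $e^{A_*t}$ is uniformly bounded on $\Ns$. So they converge uniformly there, and $\langle\psi\rangle$ is continuous. Fix $T_0$ with $\psi_{T_0}<0$ on that sphere (any $T_0$ if $\Ns=\{0\}$). Let $\Pi$ be the orthogonal projection onto $\Ns^\perp$. By compactness and homogeneity there are $\delta,M_1>0$ with
\begin{equation}\label{av1}
\psi_{T_0}(\xi)\leqslant-3\delta|\xi|^2+M_1|\Pi\xi|^2\qquad(\xi\in\R^n).
\end{equation}
There is also $M_2$ with
\begin{equation}\label{av2}
M_1|\Pi\xi|^2\leqslant\delta|\xi|^2+M_2|(\ii\omega I-A_*)\xi|^2\qquad(\omega\in\R,\ \xi\in\mathbb{C}^n).
\end{equation}
Otherwise there would be unit vectors $\xi_j$ with $M_1|\Pi\xi_j|^2\geqslant\delta$ and $(\ii\omega_jI-A_*)\xi_j\to0$. The $\omega_j$ would be bounded, so a limit $\xi$ would be an eigenvector for an imaginary eigenvalue with $\Pi\xi\neq0$. But the real and imaginary parts of such an eigenvector lie in $\Ns$.

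Extend $x$ to $\R$ by joining it linearly to zero on $[-1,0]$ and $[T,T+1]$. This changes each integral in the lemma by $O(|x(0)|^2+|x(T)|^2)$. Let $r=\dot x-A_*x$, and let $\|\cdot\|$ be the norm of $\Lt(\R)$. Variation of constants gives $\|x(\cdot+t)-e^{A_*t}x\|\leqslant C\|r\|$ for $0\leqslant t\leqslant T_0$. By homogeneity, $\psi$ is of quadratic type on all of $\R^n$. Averaging the identity $\int_\R\psi(x)=\int_\R\psi(x(\cdot+t))$ over $t\in[0,T_0]$ therefore gives
\[
\int_\R\psi(x)\leqslant\int_\R\psi_{T_0}(x)+C\|x\|\|r\| .
\]
By \eqref{av2} and Plancherel's theorem, $M_1\|\Pi x\|^2\leqslant\delta\|x\|^2+M_2\|r\|^2$. With \eqref{av1} we obtain
\[
\int_\R\psi(x)\leqslant-2\delta\|x\|^2+M_2\|r\|^2+C\|x\|\|r\|,
\]
and Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coer}]
\emph{Step 1: the estimate near the origin.} Put $r=\dot x-f_c(x,w)$ and $f_1(x,w)=f_c(x,w)-A_cx-Ew$. Then $\dot x-A_*x=r+E(w-Lx)+f_1$. By Assumption~\ref{as:fav}(b), Lemma~\ref{lem:avg} applies to $\psi=-\ell-s_0^-$. Using \eqref{S0} and $|w|\leqslant|w-Lx|+C|x|$, we obtain $M_1$ with
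\[
\|x\|_T^2+\|w\|_T^2\leqslant M_1\Big(\int_0^T\big[S_0+s_0^-+|f_1|^2\big]dt+\|r\|_T^2+|x(0)|^2+|x(T)|^2\Big).
\]
Apply Lemma~\ref{lem:s} with $\theta=1/(4M_1)$. After decreasing $\varepsilon$, we have
\[
S_0+s_0^-+|f_1|^2\leqslant S+s_\lambda^-+2\theta(|x|^2+|w|^2)\qquad\text{if }|x|^2+|w|^2\leqslant\varepsilon^2,\ \lambda\geqslant\lambda_1 .
\]
Elsewhere on $\X\times\BQ$ the left side is bounded. By \eqref{coerw} there is $\varepsilon'>0$ such that each of these remaining points has $|x|\geqslant\varepsilon'$ or $S\geqslant\varepsilon'$. The set of times with $S\geqslant\varepsilon'$ has measure at most $\En_\lambda/\varepsilon'$. Consequently, for all $\lambda\geqslant\lambda_1$,
\begin{equation}\label{step1}
\|x\|_T^2+\|w\|_T^2\leqslant C(\En_\lambda+\operatorname{meas}\Omega),\qquad\Omega=\{t\in[0,T]:|x(t)|\geqslant\varepsilon'\}.
\end{equation}

\emph{Step 2: the cost of an excursion.} We claim that for some integer $\lambda\geqslant\lambda_1$, every curve $y:[-\lambda,\lambda]\to\X$ with $|y(0)|\geqslant\varepsilon'$ and every measurable $w$ with values in $\BQ$ satisfy
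\begin{equation}\label{window}
\int_{-\lambda}^{\lambda}\big[S(y,w)+s_\lambda^-(y)+|\dot y-f_c(y,w)|^2\big]dt\geqslant1/\lambda .
\end{equation}
If not, choose a violating pair $(y_j,w_j)$ for each large $\lambda=j$. The derivatives $\dot y_j$ are locally bounded in $\Lt$. Along a subsequence, $y_j\to y$ locally uniformly and $\dot y_j\to\dot y$ weakly on bounded intervals, where $y:\R\to\X$ and $|y(0)|\geqslant\varepsilon'$.

The functions $(f_c(y,w_j),S(y,w_j))$ then converge weakly on bounded intervals to $(\dot y,0)$. At time $t$ they take values in the compact convex set
\[
\co\{(f_c(y(t),w),S(y(t),w)):w\in\BQ\}.
\]
By Mazur's lemma, $(\dot y(t),0)$ lies in this set for almost every $t$. Since $S\geqslant0$, only points of $Z(y(t))$ can carry positive weight. So $y$ is a nonzero worst-case trajectory.

For fixed $\lambda$ and $j\geqslant\lambda$ we have $s_\lambda^-\leqslant s_j^-$. Passing to the limit and using continuity gives $s_\lambda(y(t))\geqslant0$ for all $t$ and all $\lambda>0$. Fix $t$. Maximizers in \eqref{slam} at $y(t)$ then satisfy
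\[
\sigma(y(t),w,w')\geqslant\lambda\big[S(y(t),w)+S(y(t),w')\big].
\]
Since $\sigma$ is bounded, they accumulate as $\lambda\to\infty$ at a pair $w,w'\in Z(y(t))$ with $\sigma\geqslant0$. So $y$ visits no favourable state, contrary to Assumption~\ref{as:fav}(a). This proves the claim.

\emph{Step 3: conclusion.} Fix this $\lambda$. Apply \eqref{window} to the window centred at each $t\in\Omega\cap[\lambda,T-\lambda]$ and integrate over $t$. This part of $\Omega$ has measure at most $2\lambda^2\En_\lambda$. By \eqref{coerw}, $|\dot x|\leqslant C(|x|+S^{1/2})+|r|$. Gronwall's inequality, applied forward from $0$ or backward from $T$, gives $|x(t)|^2\leqslant C\En_\lambda$ within distance $\lambda$ of the endpoints. So the rest of $\Omega$ has measure at most $2\lambda C\En_\lambda/\varepsilon'^2$. Now use \eqref{step1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
Let $(\mathcal{I}y)(t)=\int_{\hat t}^ty(t')\,dt'$. This operator has norm at most $\Delta$ on both $\mathcal{L}_1[0,T]$ and $\Lt[0,T]$. We have $e=-\mathcal{I}\dot x$ and $|\dot x|\leqslant C(|x|+|e|+|w|)$. For small $\Delta$ this gives $\|e\|_T=O(\Delta N)$ and $\|\dot x\|_T=O(N)$. Since $\dot x-f_c(x,w)=O(|e|)$, we obtain \eqref{sa}.

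Let $v=u-k(x)$. Then $v=O(|e|)$ and
\[
v=-\mathcal{I}\big[k_x(x)\dot x\big]=-\mathcal{I}\big[k_x(\hat x)f_c(\hat x,w)\big]+v_1,\qquad\|v_1\|_T\leqslant C\Delta\|e\|_T=O(\Delta^2N).
\]
Because $H_u$ is locally Lipschitz,
\[
H(x,u,w)+S(x,w)=H_u(\hat x,k(\hat x),w)\,v+O(|e|^2).
\]
Since $H_u$ vanishes at the origin, $\|H_u(\hat x,k(\hat x),w)\|_T=O(N)$. Integrating gives \eqref{sb}.

A complete interval of length $T_i\in[\tau,\Delta]$ contributes $\frac12\int_{t_i}^{t_{i+1}}T_i\,g(\hat x)\,dt$ to the left side of \eqref{sc}. Moreover, $T_i\,g(\hat x)\geqslant\tau g^+(\hat x)-\Delta g^-(\hat x)$, with equality under \eqref{rule}. A final incomplete interval contributes $O(\Delta^2\sup_{[0,T]}|x|^2)$ to either side, and
\[
\sup_{[0,T]}|x|^2\leqslant|x_0|^2+2\|x\|_T\|\dot x\|_T=O(N^2).
\]
Finally, $g^\pm$ are of quadratic type, so replacing $\hat x$ by $x$ costs $O(\Delta N\|e\|_T)=O(\Delta^2N^2)$.
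\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Invariance.} By compactness there is $\varepsilon>0$ such that $\nabla V(x)\cdot f(x,k(x'),w)<0$ whenever $x$ is within $\varepsilon$ of $\{V=1\}$, $|x-x'|\leqslant\varepsilon$ and $w\in\BQ$. For small $\Delta$, a solution with $x(t_i)\in\X$ stays within $\varepsilon/2$ of $x(t_i)$ on $[t_i,t_{i+1}]$. If this arc meets $\{V=1\}$, then $V$ decreases along all of it. Otherwise $V<1$ along it. In both cases the arc lies in $\X$, so $\X$ is invariant by induction.

\emph{Dissipation.} By \eqref{slam},
\[
\sigma(\hat x,w(t),w(t'))\leqslant s_\lambda(\hat x)+\lambda S(\hat x,w(t))+\lambda S(\hat x,w(t')).
\]
The double integral in \eqref{sb} is therefore at most $\int_0^T(t-\hat t)s_\lambda(\hat x)\,dt+2\lambda\Delta\int_0^TS(\hat x,w)\,dt$. By \eqref{sa}, $\int_0^TS(\hat x,w)\,dt=\int_0^TS(x,w)\,dt+O(\Delta N^2)$. The equality case of \eqref{sc} gives
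\[
\int_0^TH\,dt\leqslant-(1-2\lambda\Delta)\int_0^TS(x,w)\,dt-\frac\Delta2\int_0^Ts_\lambda^-(x)\,dt+C(\tau+\Delta^2)N^2 .
\]
For small $\Delta$ we have $1-2\lambda\Delta\geqslant\Delta/2$. Lemma~\ref{lem:coer} and \eqref{sa} then yield
\[
\int_0^TH\,dt\leqslant-\frac{\Delta}{2M}\big(\|x\|_T^2+\|w\|_T^2\big)+\frac\Delta2\big(|x_0|^2+|x(T)|^2\big)+C(\rho_0+\Delta_0)\Delta N^2 .
\]
Let $c=1/(4M)$. Choose $\rho_0$ and $\Delta_0$ so small that $C(\rho_0+\Delta_0)\leqslant\min\{c,1/2\}$ and $c\Delta_0<\Gamma^2$. By \eqref{balance} and $W\geqslant0$, we obtain \eqref{main} with the extra term $\Delta|x(T)|^2$ on the right.

\emph{Removal of the terminal term.} Replace $w$ by zero after time $T$. The solution on $[0,T]$ is unchanged. Apply the inequality just proved on $[0,T']$ with $T'>T$. Its right side is bounded in $T'$ because $x$ is bounded. So $x$ is square integrable, and $x(T')\to0$ along some sequence $T'\to\infty$. Passing to the limit along this sequence proves \eqref{main}.
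\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ric}]
Identity \eqref{ric} is equivalent to
\[
L=R^{-1}(E^\top P+D^\top C_c),\qquad A_c^\top P+PA_c+C_c^\top C_c+L^\top RL=0 .
\]
We use the following result \cite[Theorem~5]{willems}. If $(A_c,E)$ is controllable, $R>0$ and $G(\ii\omega)^*G(\ii\omega)\leqslant\Gamma^2I$ for all $\omega$, then this Riccati equation has a real symmetric solution for which $A_c+EL$ has its spectrum in the closed left half-plane.

In general, take a Kalman decomposition with controllable block $1$ and uncontrollable block $2$. The cited result gives $P_{11}$, with closed-loop matrix $A_{*,11}$. The $(1,2)$ block of the equation prescribes $A_{*,11}^\top P_{12}+P_{12}A_{c,22}$, and the $(2,2)$ block then prescribes $A_{c,22}^\top P_{22}+P_{22}A_{c,22}$. Both are solvable because $A_{c,22}$ is Hurwitz. Since $A_c$ is Hurwitz, the equation also gives $P\geqslant0$.

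For $\xi=(\ii\omega I-A_c)^{-1}Ew_*$, the Hermitian extension of \eqref{ric} reads
\[
\Gamma^2|w_*|^2-|G(\ii\omega)w_*|^2=(w_*-L\xi)^*R\,(w_*-L\xi).
\]
If $w_*\neq0$ and the left side vanishes, then $w_*=L\xi$, so $\xi\neq0$ and $A_*\xi=\ii\omega\xi$. Conversely, an eigenvector $\xi$ has the stated form with $w_*=L\xi$. Differentiating \eqref{ric} in $x$ and then setting $w=Lx$ gives $PA_*+A_c^\top P+C_c^\top(C_c+DL)=0$. Hence $P\xi=(-\ii\omega I-A_c^\top)^{-1}C_c^\top G(\ii\omega)w_*$, which proves \eqref{costate}.

Since $\Gamma>\|D\|$, the supremum defining $\Gamma$ is attained, so $\Ns\neq\{0\}$. If $\langle|L\cdot|^2\rangle(\xi)=0$, then $Le^{A_*t}\xi\equiv0$. In that case $e^{A_*t}\xi$ solves $\dot x=A_cx$ and is bounded on $\R$, so $\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
\emph{Small solutions.} Let $V=x^\top P_0x$, where $A_c^\top P_0+P_0A_c=-I$, and let $r,\beta\in(0,1]$. As long as $V\leqslant r^2$ and $|w|\leqslant\beta r$, we have $|e|\leqslant C\Delta r$ and
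\[
\dot V\leqslant-|x|^2+C(\Delta+\beta+r)r^2 .
\]
This is negative for $V\geqslant r^2/2$ once $\Delta$, $\beta$ and $r$ are below fixed thresholds. Hence, for small data and any sampling sequence under consideration,
\begin{equation}\label{small}
\sup_t|x(t)|\leqslant C(|x_0|+\|w\|_\infty).
\end{equation}

Given $\Delta$, we restrict the data so that $|x|,|w|\leqslant\Delta$, and so that $S$ and $\sigma$ differ from $S_0$ and $\sigma_0$ by at most $\Delta^2$ times the squared norm of their arguments. We use Lemma~\ref{lem:samp} on unit balls with $g=s_0$, so that its constants do not depend on this restriction. Put
\[
d=w-Lx,\qquad\rho=\tau/\Delta,\qquad\phi_\rho=(\rho s_0^+-s_0^-)/2 .
\]
By \eqref{sa}, both $\|w-L\hat x\|_T$ and $\|\dot x-A_*x\|_T$ are $O(\|d\|_T+\Delta N)$. Also,
\[
\sigma_0(\hat x,w,w')-s_0(\hat x)=O\big((|\hat x|+|w|+|w'|)(|w-L\hat x|+|w'-L\hat x|)\big).
\]
Inserting this in \eqref{sb}, and using \eqref{sc} and the norm bounds on $\mathcal{I}$, we get
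\begin{equation}\label{master}
\int_0^TH\,dt\geqslant-\int_0^Td^\top Rd\,dt+\Delta\int_0^T\phi_\rho(x)\,dt+O\big(\Delta N\|d\|_T+\Delta^2N^2\big),
\end{equation}
with equality under the rule \eqref{rule} with $g=s_0$.

\emph{Upper bound.} Fix $\nu>0$ and let $\psi_\rho(x)=\phi_\rho(x)-(\Lambda(\rho)+\nu)|Lx|^2$. By \eqref{Lam}, Lemma~\ref{lem:avg} applies to $\psi_\rho$. The function $\Lambda$ is Lipschitz, so $|\psi_\rho-\psi_{\rho'}|\leqslant C|\rho-\rho'||x|^2$. By compactness, one pair $\delta,M$ serves for all $\rho\in[0,1]$. Note that $\|d\|_T=O(N)$ and $\|Lx\|_T^2=\|w\|_T^2+O(N\|d\|_T)$. Let $a_0>0$ be the least eigenvalue of $R$. The equality case of \eqref{master} gives
\begin{align*}
\int_0^TH\,dt\leqslant{}&-a_0\|d\|_T^2-\delta\Delta\|x\|_T^2+\Delta(\Lambda(\rho)+\nu)\|w\|_T^2\\
&+C\big(\Delta N\|d\|_T+\Delta^2N^2+|x_0|^2+|x(T)|^2\big),
\end{align*}
where $C$ may depend on $\nu$. We have $C\Delta N\|d\|_T\leqslant\frac{a_0}2\|d\|_T^2+O(\Delta^2N^2)$ and $N^2=O(|x_0|^2+\|x\|_T^2+\|d\|_T^2)$. So for all $\Delta$ below a threshold depending on $\nu$ but not on $\rho$, \eqref{balance} yields
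\[
\|z\|_T^2+\frac{\delta\Delta}2\|x\|_T^2\leqslant\big(\Gamma^2+\Delta(\Lambda(\rho)+\nu)\big)\|w\|_T^2+C\big(|x_0|^2+|x(T)|^2\big).
\]
The terminal term is removed as in the proof of Theorem~\ref{thm:main}, using \eqref{small}. Since $\nu$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Consider any rule with inter-event times in $[\tau,\Delta]$ that satisfies \eqref{gain}. Let $\xi$ be a maximizer in \eqref{Lam}, and let $x^\circ(t)=\alpha e^{A_*t}\xi$. Take $x_0=0$ and $w=Lx^\circ$. Choose $\alpha\in(0,\Delta]$ so small that $w$ is admissible and meets the restrictions above.

By \eqref{small}, $x=O(\alpha)$ and $e=O(\Delta\alpha)$. So $y=x-x^\circ$ satisfies $\dot y=A_cy+O(\Delta\alpha)$, and $|y(t)|\leqslant C\alpha(e^{-\beta_0t}+\Delta)$ for some fixed $\beta_0>0$. Since $d=-Ly$, we have $\|d\|_T^2\leqslant C\alpha^2(1+\Delta^2T)$. Also $N^2\leqslant C\alpha^2T$ and $|\phi_\rho(x)-\phi_\rho(x^\circ)|\leqslant C\alpha|y|$. Now \eqref{balance} and \eqref{master} give
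\[
\|z\|_T^2-\Gamma^2\|w\|_T^2\geqslant\Delta\int_0^T\phi_\rho(x^\circ)\,dt-C\alpha^2(1+\Delta^2T).
\]
Divide by $\|w\|_T^2$ and let $T\to\infty$. The mean $\langle|L\cdot|^2\rangle$ is bounded away from zero on the unit sphere of $\Ns$. Therefore $\gamma^2\geqslant\Gamma^2+\Delta\Lambda(\rho)-C\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Fix a rule with dwell time $\tau$. Call $\int(|z|^2-\Gamma^2|w|^2)\,dt$ the \emph{excess} over an interval. A \emph{chain} of length $J$ with margin $b>0$ is a list of states $\xi_0,\dots,\xi_J$ such that, for each $j<J$ and with $u_j=k(\xi_j)$:
\begin{itemize}
\item[(a)] a continuous disturbance on $[0,\tau]$ steers $\xi_j$ to $\xi_{j+1}$ under the constant input $u_j$, with excess greater than $b$;
\item[(b)] some constant $\bar w_j$ satisfies $f(\xi_{j+1},u_j,\bar w_j)=0$ and $|h(\xi_{j+1},u_j,\bar w_j)|>\Gamma|\bar w_j|$.
\end{itemize}

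\emph{Step 1: an admissible chain forces an excess greater than $Jb$.} Start from $x_0=\xi_0$. Suppose the event $t_j$ has occurred with $x(t_j)=\xi_j$. Redefine the disturbance after $t_j$ to be the one in (a) for $\tau$ units of time, and $\bar w_j$ afterwards. By causality the events up to $t_j$ are unchanged, and the next event cannot precede $t_j+\tau$. If it never occurs, the excess tends to $+\infty$ by (b). If it occurs, then $x(t_{j+1})=\xi_{j+1}$ and the excess over $[t_j,t_{j+1}]$ is greater than $b$. By induction, the excess over some interval $[0,T]$ is greater than $Jb$.

\emph{Step 2: chains for the linearized system.} Let $x_*=-A_c^{-1}Ew_*$ and $v=u-Kx$. By \eqref{ric}, the linearized system has
\[
H=-(w-Lx)^\top R\,(w-Lx)+2\big(B^\top Px+D_u^\top(C_cx+Dw)\big)^\top v+|D_uv|^2 .
\]
By \eqref{costate} at $\omega=0$,
\begin{equation}\label{dcexp}
H=2p_*^\top v+O\big(|x-x_*|^2+|w-w_*|^2+|v|^2\big).
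\end{equation}
The matrix $\left[\begin{smallmatrix}A_c&E\\K&0\end{smallmatrix}\right]$ has a right inverse $\Theta$, because $KA_c^{-1}E$ has rank $m$. A row operation shows that $\left[\begin{smallmatrix}A&E\\K&0\end{smallmatrix}\right]$ also has full row rank. Since $(A,E)$ is controllable, the Hautus test shows that the system $\dot{\tilde x}=A\tilde x+E\tilde w$, $\dot y=K\tilde x$ is controllable. So there is a continuous $\tilde w$ on $[0,\tau]$ whose response satisfies
\[
\tilde x(0)=\tilde x(\tau)=0,\qquad\int_0^\tau K\tilde x\,dt=-p_* .
\]
Under $u=Kx_*$, the disturbance $w_*+\beta\tilde w$ steers $x_*$ to itself, with $v=-\beta K\tilde x$. By \eqref{balance} and \eqref{dcexp}, its excess is $2\beta|p_*|^2+O(\beta^2)$, where constants may now depend on $\tau$. Fix $\beta>0$ for which this excess is positive, and call it $2b$.

Given $J$ and $\epsilon>0$, put $\xi_0=x_*$ and
\[
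\begin{bmatrix}\xi_{j+1}\\ \bar w_j\end{bmatrix}=\begin{bmatrix}x_*\\w_*\end{bmatrix}-\epsilon\,\Theta\begin{bmatrix}Bp_*\\(j+1)p_*\end{bmatrix},\qquad0\leqslant j<J .
\]
Then $u_j-K\xi_{j+1}=\epsilon p_*$ and $A\xi_{j+1}+Bu_j+E\bar w_j=0$. At this equilibrium, \eqref{dcexp} gives $|z|^2-\Gamma^2|w|^2=2\epsilon|p_*|^2+O(J^2\epsilon^2)$. The controllability Gramian of $(A,E)$ on $[0,\tau]$ is invertible. Hence a disturbance
\begin{equation}\label{steer}
w_*+\beta\tilde w(t)+E^\top e^{A^\top(\tau-t)}\zeta_j,\qquad\zeta_j=O(J\epsilon),
\end{equation}
steers $\xi_j$ to $\xi_{j+1}$ under $u_j$, with excess $2b+O(J\epsilon)$. For $\epsilon$ small enough, depending on $J$, both (a) and (b) hold. We thus have chains of every length starting from $x_*$, with the same margin $b$ and with disturbances bounded independently of $J$.

If the system is linear, multiply these chains by one factor $\alpha>0$ that makes them all admissible. Step~1 gives an excess greater than $J\alpha^2b$ from the fixed state $\alpha x_*$, for every $J$. This contradicts \eqref{gain} with $\gamma=\Gamma$, for any $\mu$ and $\eta$.

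\emph{Step 3: the nonlinear system.} Suppose the rule attains the small-signal gain $\Gamma$, with constants $\varepsilon,Q,M$ as in Definition~\ref{def:small}. Fix $J$ with $Jb>M|x_*|^2$, and fix a chain of this length from Step~2. Let $f^\alpha(x,u,w)=\alpha^{-1}f(\alpha x,\alpha u,\alpha w)$, and define $h^\alpha$ and $k^\alpha$ in the same way. These functions extend to $\alpha=0$ as the linearizations. They are $\mathbf{C}^1$ jointly in $\alpha$ and their arguments.

We perturb the chain inductively, starting from $\xi_0^\alpha=x_*$. Suppose $\xi_j^\alpha\to\xi_j$ as $\alpha\to0$, and let $u_j^\alpha=k^\alpha(\xi_j^\alpha)$. The matrix $[A\ \ E]$ is onto, so the implicit function theorem gives $(\xi_{j+1}^\alpha,\bar w_j^\alpha)\to(\xi_{j+1},\bar w_j)$ with $f^\alpha(\xi_{j+1}^\alpha,u_j^\alpha,\bar w_j^\alpha)=0$. At $\alpha=0$, the derivative of the endpoint with respect to $\zeta_j$ in \eqref{steer} is the invertible Gramian. The same theorem therefore gives $\zeta_j^\alpha\to\zeta_j$ for which \eqref{steer} steers $\xi_j^\alpha$ to $\xi_{j+1}^\alpha$ under $u_j^\alpha$. The finitely many strict inequalities in (a) and (b) persist for small $\alpha$.

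Multiplying by $\alpha$, we obtain a chain for \eqref{sys} that starts from $\alpha x_*$ and has margin $\alpha^2b$. It is admissible for small $\alpha>0$. By Step~1, the excess over some interval $[0,T]$ is greater than $J\alpha^2b>M|\alpha x_*|^2$, a contradiction.
\end{proof}

\end{document}
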